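# PARALLEL GUARANTEES FOR DEPENDENCY-STRUCTURED MASKED DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Masked diffusion language models (MDLMs) are decoded several tokens at a time, whereas the guarantee for training them on dependency graphs covers one token per forward pass. Known rates for parallel decoding do not close this gap, because they assume that the reveal order ignores hidden tokens. We extend the sequence-marginal optimality theorem of MAPLE to parallel decoding. For every teacher and student, a decoder that reuses each forward pass for $b$ reveals has KL error at most
$$\delta+(1-1/b)\,\Gamma+\tfrac{b-1}{2}\,\tau\log\big(eL(L+1)|\mathcal V|\big).$$
Here $L$ is the length, $\mathcal V$ the vocabulary, $\delta$ the excess of the original training loss, and $\Gamma$ the ELBO gap of the ideal student. The *turnover* $\tau$ is at most $D\log(eL/D)$ for MAPLE's hard and softened uniform-ready teachers on graphs of depth $D$, however the graph depends on the target. The case $b=1$ is the original theorem. For large vocabularies, the constant $1/2$ is asymptotically optimal among all algorithms using as many passes. The gap term is also sharp for this decoder at $b=2$. It can be linear in $L$, and it vanishes when the student sees its past reveal order. Finally, training on parallel rounds gives a bound in terms of the dependence that the graph fails to explain.

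## 1 INTRODUCTION

A dependency graph suggests how fast a sequence can be written: tokens with no path between them need not wait for one another. A graph of depth $D$ should therefore permit generation in roughly $D$ rounds. MAPLE (Anonymous, 2027) trains an MDLM on reveal orders drawn from a graph $G(x)$ attached to each training sequence $x$. Its main theorem states that, under realizability, the excess training loss bounds the KL divergence from the data to the model. The model in that theorem uses $L$ forward passes, and the bound does not depend on the graph.

Extending it to fewer passes raises two difficulties. The graph is computed from the completed sequence, so the decoder cannot see which positions are ready. The mask also carries information about hidden tokens, so the optimal predictions need not be conditional marginals of the data. Sharp analyses of parallel decoding start from exactly those marginals (Li & Cai, 2025; Chen et al., 2025; Lavenant & Zanella, 2025; Zhao & Cai, 2026).

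We instead fix the target and study the teacher. If its next position and a slightly later one have nearly the same distribution, then a prediction of the first is nearly as good a prediction of the second. We call the total drift of this distribution the *turnover*. It bounds the cost of reusing old predictions, and for the uniform-ready teachers it is controlled by graph depth.

This gives one guarantee for all batch sizes, without retraining or realizability (Theorem 1). It also shows that the ELBO gap, which is harmless in sequential decoding, matters once two tokens share a pass. A student that sees its past reveal order has no such gap, and about $D/\alpha$ passes, up to logarithms, add at most $\alpha$ nats per token. Theorem 2 shows how an informative graph lowers the error when training is matched to parallel rounds. Theorems 3 and 4 give lower bounds for both new terms of Theorem 1.

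## 2 A REVEAL-HISTORY FORMULATION OF PARALLEL DECODING

Let $X\sim p_{\rm data}$ take values in $\mathcal V^L$, with $L\ge2$ and $2\le|\mathcal V|<\infty$, and put $\mathcal I=\{1,\dots,L\}$. Logarithms are natural. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

### 2.1 PRELIMINARY: GRAPH-INDUCED TRAINING

A *teacher* is any family of distributions $h_G(\cdot\mid O,x)$ on $\mathcal I\setminus O$, for $O\subsetneq\mathcal I$. Starting from $O_0=\varnothing$, it draws $I_k\sim h_k:=h_G(\cdot\mid O_k,X)$ and sets $O_{k+1}=O_k\cup\{I_k\}$. The $k$-th *event* is $Y_k=(I_k,X_{I_k})$. The *history* is $F_k=(Y_0,\dots,Y_{k-1})$, and the *state* $Z_k$ is $X$ with the positions outside $O_k$ masked.

A student sees a view $S_k$ and outputs a distribution $T_\theta(i,v\mid S_k)=\kappa_\theta(i\mid S_k)\pi_{\theta,i}(v\mid S_k)$ over masked positions and tokens. It is *state-only* if $S_k=Z_k$, as in MAPLE, and *order-aware* if $S_k=F_k$. Neither kind sees the graph. MAPLE's negative ELBO is
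$$\mathcal L_G(x;\theta)=\sum_{k=0}^{L-1}\mathbb E\big[\log h_k(I_k)-\log T_\theta(Y_k\mid S_k)\,\big|\,X=x\big].\tag{1}$$
Its population value splits as $\mathcal J_G(\theta)=\mathsf H(X)+\Gamma+\delta(\theta)$ (Appendix C), where
$$\Gamma=\sum_k\mathsf I(Y_k;F_k\mid S_k),\qquad \delta(\theta)=\sum_k\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_k\mid S_k)\,\|\,T_\theta(\cdot\mid S_k)\big).\tag{2}$$
Transition realizability means that $\delta$ vanishes for some parameter. In that case $\delta(\theta)=\mathcal J_G(\theta)-\mathcal J_G^\star$, where $\mathcal J_G^\star$ is the minimum loss.

### 2.2 A LAGGED DECODER

Fix $b\in\{1,\dots,L\}$ and draw an offset $o$ uniformly from $\{0,\dots,b-1\}$. Step $s$ is a *refresh* if $s=0$ or $s\equiv o\pmod b$. At a refresh, the decoder evaluates the student and draws one event from $T_\theta(\cdot\mid S_s)$. Until the next refresh, it draws each event from
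$$\widetilde T_s=\frac{L}{L+1}\,T_\theta(\cdot\mid S_s)+\frac1{L+1}\,\mathrm{Unif}(\mathcal I\times\mathcal V),\tag{3}$$
conditioned on the position still being masked.

Write $p_\theta^{(b)}$ for the output law. Every run uses at most $1+\lceil(L-1)/b\rceil$ forward passes, and $p^{(1)}_\theta$ is MAPLE's sequential model.

## 3 LAGGED DECODING: THEORY FOR TARGET-DEPENDENT GRAPHS

### 3.1 TEACHER TURNOVER

**Definition 1** (Turnover)**.** Condition on $X=x$ and view each $h_k$ as a distribution on $\mathcal I$. Set
$$d_k(x)=\mathbb E\,\mathrm{TV}\big(\mathbb E[h_k\mid F_{k-1}],\,h_{k-1}\big),\qquad \tau(x)=1+\sum_{k=1}^{L-1}d_k(x).$$
The teacher's turnover is $\tau=\mathbb E\,\tau(X)$.

A masked position is *ready* if all its ancestors in the directed acyclic graph $G(x)$ are revealed. The *softened uniform-ready teacher* picks a uniform ready position with probability $1-\varepsilon$ and a uniform masked position otherwise. The *uniform-ready teacher* is the case $\varepsilon=0$. The *depth* of a graph is the number of vertices on a longest directed path. A *block chain* splits $\mathcal I$ into ordered nonempty blocks, with all edges from each block to the next and no others.

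**Proposition 1** (Depth controls turnover)**.** *Consider the softened uniform-ready teacher.*

*(i) For every $\varepsilon\in[0,1]$, if $G(x)$ has depth at most $D\le L$, then $\tau(x)\le D\log(eL/D)$.*

*(ii) If $\varepsilon=0$ and $G(x)$ is a block chain with $D$ blocks, then $\tau(x)=D$.*

Thus turnover is $1$ for any-order training and $L$ for left-to-right training. The proof is in Appendix A.

### 3.2 A PARALLEL LIKELIHOOD BOUND

Throughout, let $M=\log\big(eL(L+1)|\mathcal V|\big)$.

**Proposition 2** (Parallel ELBO)**.** *For every teacher, student, sequence $x$, and batch size $b$,*
$$-\log p_\theta^{(b)}(x)\le\mathcal L_G(x;\theta)+\frac{b-1}{2}\,\tau(x)\,M.$$

The sequential loss therefore certifies the parallel likelihood of each individual sequence. No accuracy or consistency is assumed of the student. See Appendix B.

### 3.3 PARALLEL SEQUENCE-MARGINAL GUARANTEE

**Theorem 1** (Parallel sequence-marginal guarantee)**.** *For every teacher, every state-only or order-aware student, and every $b\in\{1,\dots,L\}$,*
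$$\mathrm{KL}\big(p_{\rm data}\,\|\,p_\theta^{(b)}\big)\le\delta(\theta)+\Big(1-\frac1b\Big)\Gamma+\frac{b-1}{2}\,\tau M.\tag{4}$$

At $b=1$ the last two terms vanish, and under realizability we recover Theorem 1 of Anonymous (2027). The excess loss keeps coefficient one for every $b$, although each prediction is used up to $b$ times. Appendix C contains the proof.

## 4 ADAPTING THE STUDENT TO PARALLEL DECODING

### 4.1 CLOSING THE GAP WITH THE REVEAL ORDER

Equation 2 gives $\Gamma=0$ for every order-aware student. The only extra input such a student needs is the step at which each visible token was revealed.

We also have $\Gamma=0$ for a state-only student whose teacher depends on $x$ only through the visible state. Then a history is equally likely under all sequences that agree with it, so $\mathrm{Law}(Y_k\mid F_k)$ is a function of $Z_k$.

Taking $b=\lceil(L-1)/(K-1)\rceil$ in Theorem 1 and applying Proposition 1 gives the following.

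**Corollary 1** (Passes scale with depth)**.** *Suppose every $G(x)$ has depth at most $D\le L$, the teacher is softened uniform-ready, and $\Gamma=0$. For every $K\ge2$, this choice of $b$ uses at most $K$ passes and gives*
$$\frac1L\,\mathrm{KL}\big(p_{\rm data}\,\|\,p^{(b)}_\theta\big)\le\frac{\delta(\theta)}{L}+\frac{D\log(eL/D)\,M}{2(K-1)}.$$

### 4.2 TRAINING ON PARALLEL ROUNDS

Equation 4 does not reward a graph for explaining the data. A modified objective does. In each round, let the teacher reveal every ready position independently with probability $\eta\in(0,1]$. Put $A_{k,i}=X_i$ if $i$ is revealed in round $k$, and $A_{k,i}=\bot$ otherwise.

The student predicts each $A_{k,i}$ from $A_{<k}$, always predicting $\bot$ at revealed positions. Its excess cross-entropy over $K$ rounds is
$$\delta_K(\theta)=\sum_{k<K}\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(A_{k,i}\mid A_{<k})\,\|\,T_{\theta,i}(\cdot\mid A_{<k})\big).$$
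The decoder samples these predictions independently for $K$ rounds and fills any remaining masks uniformly. Call its output law $p_\theta^{\eta,K}$.

Let $P_i$ be the random parent set of $i$ in $G(X)$, and define
$$\Delta_G=\sum_i\big[\mathsf H(P_i)+\mathsf H(X_i\mid P_i,X_{P_i})\big]-\mathsf H(X).$$
This is the redundancy of coding the parent sets and then each token given its parents. For a fixed graph it is the KL divergence from $p_{\rm data}$ to the nearest Bayesian network on that graph. For the empty graph it is the total correlation.

**Theorem 2** (Residual-dependence guarantee)**.** *If every $G(x)$ has depth at most $D\le K$, then for every $\theta$,*
$$\mathrm{KL}\big(p_{\rm data}\,\|\,p_\theta^{\eta,K}\big)\le\delta_K(\theta)+\eta\,\Delta_G+L^2(1-\eta)^{\lfloor K/D\rfloor}\log|\mathcal V|.$$

With $\eta=\min\{1,\log(L^3\log|\mathcal V|)/\lfloor K/D\rfloor\}$, the last two terms sum to at most $2(D/K)\Delta_G\log(L^3\log|\mathcal V|)+1/L$. The proof is in Appendix D.

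## 5 RELATED WORK

**Target-dependent orders.** Wang et al. (2025), Fox et al. (2026), and Hong et al. (2026) learn generation orders through variational objectives. The closest result is Theorem 1 of Anonymous (2027), whose Markov projection argument we apply batch by batch. Kim et al. (2026) show that masks chosen from visible tokens preserve the usual minimizer, which underlies the second case in Section 4.1. We know of no earlier parallel decoding rate for arbitrary target-dependent teachers.

**Parallel decoding error.** Hoogeboom et al. (2022) use the exchangeability of a uniform order to compute parallel losses from sequential ones. Proposition 2 extends that idea to all teachers. Turnover is a conditional variation in the sense of quasi-martingale theory (Fisk, 1965). For uniform orders, Li & Cai (2025), Chen et al. (2025), Lavenant & Zanella (2025), and Zhao & Cai (2026) obtain bounds that adapt to the dependence in the data. On the empty graph these are finer than Equation 4. Applying their total-correlation schedules level by level also handles a fixed graph, so the new content of Theorem 2 is that the graph may be hidden. Xu et al. (2026) and Wen et al. (2026) treat policies that depend on visible values.

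**Lower bounds.** Anari et al. (2024) use hidden affine subspaces against parallel samplers, and Chen et al. (2025) use Reed–Solomon codes against masked diffusion samplers. Xun & Price (2026) use an oracle that is uninformative away from likely inputs. Theorem 3 combines these devices with a count of transcripts. Wu (2026) shows that averaging over schedules can greatly reduce output KL. Our lower bounds hold after such averaging.

## 6 HARD INSTANCES

### 6.1 THE ACCURACY–PARALLELISM TRADE-OFF

A *$K$-pass sampler* is any randomized algorithm that evaluates the student on at most $K$ adaptively chosen inputs and outputs a sequence. It knows the graph and the teacher, but not $p_{\rm data}$ or $\theta$. It may remask, backtrack, and compute without limit. Write $\hat p$ for its output law.

**Theorem 3** (Lower bound for all samplers)**.** *Use the uniform-ready teacher on a fixed block chain with $D$ blocks of size $n$, so that $L=nD$, $\tau=D$, and $\Gamma=0$.*

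*(i) Let $|\mathcal V|=q^n$ for a prime $q\ge n$, and let $K\le L$. For every $K$-pass sampler there are a data distribution and a state-only student with $\delta=0$ and*
$$\mathrm{KL}(p_{\rm data}\,\|\,\hat p)\ge\frac D2\cdot\frac{L-K}{K+D}\log|\mathcal V|-K\log2.$$

*(ii) Let $K=Dm/2$ and $n=gm^2$ for positive integers $m,g$, with $m$ even and $g\ge32m\log L$. Let $|\mathcal V|$ be a prime in $[L,2L]$. For every $K$-pass sampler there are a data distribution and a state-only student with $\delta\le1/L$ and*
$$\mathrm{KL}(p_{\rm data}\,\|\,\hat p)\ge\frac{DL}{16K}\log|\mathcal V|.$$

Fix $D$ and $b\ge2$, take $K=1+\lceil(L-1)/b\rceil$, and let $n\to\infty$. The bound in (i) is then $(1-o(1))\frac{b-1}2\tau M$, which matches Equation 4 including the constant. Part (ii) matches it up to a constant factor with a vocabulary of linear size. Appendix E proves both parts.

### 6.2 THE COST OF FORGETTING THE ORDER

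**Theorem 4** (The gap is paid at two tokens per pass)**.** *Let $m\ge4$ be even, $L=4m+1$, and $|\mathcal V|=3$. There are a full-support data distribution and a uniform-ready teacher, with depth and turnover at most $5$, for which the loss has a unique minimizer among all state-only kernels. This minimizer satisfies*
$$|\Gamma-m\log2|\le1,\qquad \mathrm{KL}\big(p_{\rm data}\,\|\,p^{(2)}_{\theta^\star}\big)\ge\Gamma/2-2.$$

The same student is exact at $b=1$ and has error $\Omega(L)$ at $b=2$. By Theorem 1, the order-aware minimizer has error $O(\log L)$ at $b=2$. The construction is in Appendix F.

## 7 CONCLUSION

MAPLE's objective controls parallel generation as well as sequential generation. The added error has two sources: the teacher's turnover, and the information lost when the student forgets its reveal order. Depth bounds the first for uniform-ready teachers, and supplying the order removes the second.

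The upper bounds concern the decoders defined here and do not cover greedy confidence thresholding. We leave open whether another decoder can avoid $\Gamma$ for state-only students, and whether the factor $\log(eL/D)$ is needed in Corollary 1.

## A PROOF OF PROPOSITION 1

Fix $x$. Let $R_k$ be the ready set at step $k$, with $R_{-1}=R_L=\varnothing$, and put $C_k=R_k\setminus R_{k-1}$. A ready position stays ready until it is revealed. Write $h_k=(1-\varepsilon)u_k+\varepsilon v_k$, where $u_k$ is uniform on $R_k$ and $v_k$ is uniform on the masked positions. Let $\beta_k$ be the common value of $h_k$ on $R_k$.

**Drift.** Take $k\ge1$ and $i\in R_{k-1}$, and put $r=|R_{k-1}|$ and $\beta=\beta_{k-1}$. Step $k-1$ has three possible outcomes:

- With probability $1-r\beta$, it reveals a non-ready position, and $u_k(i)\le1/r$.
- With probability $(r-1)\beta$, it reveals another ready position, and $u_k(i)\le1/(r-1)$.
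- With probability $\beta$, it reveals $i$, and $u_k(i)=0$.

Hence $\mathbb E[u_k(i)\mid F_{k-1}]\le1/r=u_{k-1}(i)$. All positive drift lies outside $R_{k-1}$, so
$$\mathrm{TV}\big(\mathbb E[u_k\mid F_{k-1}],u_{k-1}\big)=\mathbb E\big[|C_k|/|R_k|\,\big|\,F_{k-1}\big].$$
Also $\mathrm{TV}(v_k,v_{k-1})=1/(L-k+1)$. Put $\Sigma=\mathbb E\sum_{k=0}^{L-1}|C_k|/|R_k|$, whose first term is $1$. Convexity gives
$$\tau(x)\le(1-\varepsilon)\Sigma+\varepsilon\log(eL),$$
with equality when $\varepsilon=0$. For a block chain and $\varepsilon=0$, the ratio $|C_k|/|R_k|$ is $1$ at the start of each block and $0$ otherwise. This proves (ii).

**Bounding $\Sigma$.** Let $\psi(n)=\sum_{j=1}^n1/j$. Adding $C_k$ to the ready set raises $\psi$ of its size by at least $|C_k|/|R_k|$. Removing $I_k$ lowers it by $\mathbf 1\{I_k\in R_k\}/|R_k|$. The set starts and ends empty, so
$$\Sigma\le\mathbb E\sum_k\frac{\mathbf 1\{I_k\in R_k\}}{|R_k|}=\mathbb E\sum_k\beta_k.$$

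Define the *level* of $i$ as the number of vertices on a longest path ending at $i$. Let the levels have sizes $n_1,\dots,n_{D'}$, where $D'\le D$. Let $B_k$ be the masked part of the lowest unfinished level. Then $B_k\subseteq R_k$, and therefore
$$\mathbb E\sum_k\beta_k=\mathbb E\sum_k\frac{\mathbf 1\{I_k\in B_k\}}{|B_k|}\le\sum_{\ell=1}^{D'}\psi(n_\ell)\le D'\log\frac{eL}{D'}.$$
The first inequality holds because the nonzero terms from one level have distinct denominators. The second uses $\psi(n)\le\log(en)$ and concavity. Since $t\log(eL/t)$ increases on $[1,L]$, both $\Sigma$ and $\log(eL)$ are at most $D\log(eL/D)$. □

## B PROOF OF PROPOSITION 2

Condition on $X=x$ throughout, and draw the offset independently of the teacher. Let $Q_k^o$ be the probability that the decoder with offset $o$ draws $Y_k$ after history $F_k$. Jensen's inequality over offsets and teacher orders gives
$$-\log p_\theta^{(b)}(x)\le\sum_k\mathbb E\big[\log h_k(I_k)-\log Q_k^o\big].$$
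Put $c_k=\mathbb E[-\log T_\theta(Y_k\mid S_k)]\ge0$. By Equation 1, it suffices to prove
$$\sum_k\mathbb E[-\log Q_k^o]\le\sum_kc_k+\frac{b-1}2\,\tau(x)M.\tag{5}$$

**One reused prediction.** Put $M_0=M-1$. Suppose the latest refresh at step $k$ is $s<k$. The function $\phi(i)=-\log\widetilde T_s(i,x_i)$ is determined by $F_s$ and takes values in $[0,M_0]$. Conditioning on the masked positions can only raise the probability of $Y_k$, so $-\log Q_k^o\le\phi(I_k)$. Equation 3 gives $\mathbb E\phi(I_s)\le c_s+1/L$.

Given $F_s$, the laws of $I_k$ and $I_s$ differ by
$$\mathbb E[h_k\mid F_s]-h_s=\sum_{t=s+1}^k\mathbb E\big[\,\mathbb E[h_t\mid F_{t-1}]-h_{t-1}\,\big|\,F_s\big].$$
Their expected total variation distance is thus at most $\sum_{t=s+1}^kd_t(x)$. It follows that
$$\mathbb E\phi(I_k)\le c_s+\frac1L+M_0\sum_{t=s+1}^kd_t(x).\tag{6}$$

**Averaging the lag.** For each $k$, the lag $j=(k-o)\bmod b$ is uniform on $\{0,\dots,b-1\}$, and the latest refresh is $\max\{k-j,0\}$. Let $c_{k,j}$ be the expectation of $-\log Q^o_k$ given lag $j$. Then $c_{k,0}=c_k$ and $c_{0,j}=c_0$.

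For $j\ge1$, use $c_{k,j}\le M_0$ when $1\le k\le j$. When $k>j$, use Equation 6 with $s=k-j\ge1$. In the sum over $k$, each $c_s$ appears at most once and each $d_t(x)$ at most $j$ times. Hence
$$\sum_kc_{k,j}\le\sum_kc_k+jM_0+1+jM_0(\tau(x)-1)\le\sum_kc_k+j\,\tau(x)M.$$
The final bound also holds for $j=0$. Averaging over $j$ proves Equation 5. □

## C PROOF OF THEOREM 1

**The loss decomposition.** Put $\Gamma_k=\mathsf H(Y_k\mid S_k)-\mathsf H(Y_k\mid F_k)\ge0$. Since $F_k$ determines $S_k$, we have $\Gamma=\sum_k\Gamma_k$. Cross-entropy equals entropy plus KL divergence, so
$$\sum_k\mathbb E[-\log T_\theta(Y_k\mid S_k)]=\mathsf H(F_L)+\Gamma+\delta(\theta).\tag{7}$$
Moreover, $\sum_k\mathbb E\log h_k(I_k)=-\mathsf H(F_L\mid X)=\mathsf H(X)-\mathsf H(F_L)$. Adding these identities gives the decomposition in Section 2.1.

**A reference process.** Fix $o$. The refreshes cut the steps into batches $\{s,\dots,s'-1\}$. Consider the process that draws each batch $(Y_s,\dots,Y_{s'-1})$ from its teacher law conditional on $S_s$. The view $S_{s'}$ is a function of $S_s$ and the batch. By induction, this process has the teacher's law of $S_s$ at every refresh and at $s=L$. Its output law is therefore $p_{\rm data}$.

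The decoder's batch law also depends on the past only through $S_s$. Let $p^{(b,o)}_\theta$ be its output law at offset $o$. Data processing and the chain rule give
$$\mathrm{KL}\big(p_{\rm data}\|p_\theta^{(b,o)}\big)\le\sum_k\mathbb E[-\log Q_k^o]-\sum_{\text{batches}}\mathsf H(Y_s,\dots,Y_{s'-1}\mid S_s),$$
with all expectations under the teacher. Conditioning reduces entropy, so
$$\mathsf H(Y_s,\dots,Y_{s'-1}\mid S_s)\ge\Gamma_s+\sum_{k=s}^{s'-1}\mathsf H(Y_k\mid F_k).$$
The batch entropies thus sum to at least $\mathsf H(F_L)+\sum_{s\text{ refresh}}\Gamma_s$.

**Averaging the offset.** Every step is a refresh with probability at least $1/b$. Use convexity of KL, Equation 5 averaged over $X$, and Equation 7 to obtain
$$\mathrm{KL}\big(p_{\rm data}\|p_\theta^{(b)}\big)\le\delta(\theta)+\Gamma+\frac{b-1}2\tau M-\frac\Gamma b.\qquad\square$$

## D PROOF OF THEOREM 2

Run the teacher for infinitely many rounds. Let $W_{k,i}=X_i$ if $i$ is ready in round $k$, and $W_{k,i}=\bot$ otherwise. With independent $\mathrm{Bernoulli}(\eta)$ coins $\xi_{k,i}$, we have $A_{k,i}=W_{k,i}$ if $\xi_{k,i}=1$ and $A_{k,i}=\bot$ otherwise. Put
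$$t_k=\sum_i\mathsf H(A_{k,i}\mid A_{<k})-\mathsf H(A_k\mid A_{<k})\ge0.$$
Let $N$ be the number of masks the teacher leaves after $K$ rounds. The chain rule and data processing bound the KL divergence by
$$\delta_K(\theta)+\sum_{k<K}t_k+\mathbb E[N]\log|\mathcal V|.$$

**Remaining masks.** Assign $\lfloor K/D\rfloor$ consecutive rounds to each level in turn, with levels as in Appendix A. If every position has a successful coin during the rounds of its level, then $N=0$. Hence $\mathbb E[N]\le L^2(1-\eta)^{\lfloor K/D\rfloor}$. It remains to show $\sum_kt_k\le\eta\Delta_G$.

**One round.** Suppress $k$ and condition every quantity on $A_{<k}$. Put $a_i=\mathsf I(A_i;A_{-i})$, so that $t\le\sum_ia_i$ by the chain rule. Then
$$a_i\le\mathsf I(A_i,\xi_i;A_{-i})=\eta\,\mathsf I(W_i;A_{-i})=\eta\big[a_i+\mathsf I(W_i;A)-\mathsf I(W_i;A_i)\big].$$
The last equality holds because $A_i$ and $A_{-i}$ are independent given $W_i$. Since $\mathsf H(A\mid X)=\sum_i\mathsf H(A_i\mid W_i)$, we also have $\sum_i\mathsf I(W_i;A_i)=t+\mathsf I(X;A)$. Summing over $i$ gives
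$$(1-\eta)t\le\eta\Big[\sum_i\mathsf I(W_i;A)-t-\mathsf I(X;A)\Big].$$
Restoring the round index, this reads
$$t_k\le\eta\Big[\sum_i\mathsf I(W_{k,i};A_k\mid A_{<k})-\mathsf I(X;A_k\mid A_{<k})\Big].\tag{8}$$

**Summing over rounds.** Every token is eventually revealed, so $\sum_k\mathsf I(X;A_k\mid A_{<k})=\mathsf H(X)$. For each $i$,
$$\mathsf I(W_{k,i};A_k\mid A_{<k})\le\mathsf I(P_i;A_k\mid A_{<k})+\mathsf I(W_{k,i};A_k\mid A_{<k},P_i).$$
The first terms on the right sum to at most $\mathsf H(P_i)$.

For the second terms, let $e_k$ be the entropy of the random law $\mathrm{Law}(X_i\mid A_{<k},P_i)$. Let $\sigma$ be the first round that starts with all of $P_i$ revealed. It is an almost surely finite stopping time for the filtration generated by $(A_{<k},P_i)$. Revealed sets are closed under ancestors, so $i$ becomes ready exactly at $\sigma$. Also $e_k=0$ once $i$ is revealed.

The second term therefore equals $\mathbb E[\mathbf 1\{\sigma\le k\}(e_k-e_{k+1})]$. These terms sum to at most
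$$\mathbb E\,e_\sigma=\mathsf H(X_i\mid P_i,\sigma,A_{<\sigma})\le\mathsf H(X_i\mid P_i,X_{P_i}).$$
Summing Equation 8 over all rounds gives $\sum_kt_k\le\eta\Delta_G$. □

## E PROOF OF THEOREM 3

For $0\le r<\ell\le q$, the Reed–Solomon code of length $\ell$ and rank $r$ consists of the evaluations, at $\ell$ fixed distinct points of $\mathbb F_q$, of polynomials of degree below $r$. It has $q^{\ell-r}$ cosets. By interpolation, any $r$ symbols of a uniform element of a coset are uniform and determine the rest.

**Data.** We split a sequence into *words*, each with an assigned rank.

- In (i), a token is a vector in $\mathbb F_q^n$. For $r=0,\dots,n-1$, the $r$-th components within a block form a word of length $\ell=n$ and rank $r$.
- In (ii), $\mathcal V=\mathbb F_q$. Each block is split into $m$ words of length $\ell=gm$, with ranks $0,g,\dots,(m-1)g$.

A hidden parameter $c$ specifies one coset for each word, and $p_c$ is uniform on their product. There are $q^R$ parameters, where $R=\sum_{\text{words}}(\ell-r)$. Their supports partition $\mathcal V^L$.

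**Student.** The *active block* of a nonterminal state is its first incomplete block. The state is *accepted* if all later blocks are fully masked and its visible values are consistent with $c$. In (ii), we also require the visible counts of the active block's words to differ by at most $g/2$.

At accepted states, $\kappa$ is uniform on the ready positions. There $\pi_i$ is the exact conditional marginal, and at other positions it is uniform. At rejected states, all outputs are uniform.

In (i), every teacher state is accepted, so $\delta=0$. In (ii), the visible count of a word in the active block is hypergeometric. It has the law of the number of marked items in $\ell$ draws without replacement. Such a count deviates from its mean by at least $y$ with probability at most $2e^{-2y^2/\ell}$ (Hoeffding, 1963). For $y=g/4$, this is at most $2L^{-4}$. The $m$ counts have equal means, and a rejected state has KL cost at most $\log(Lq)$. Hence
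$$\delta\le2mL\cdot L^{-4}\log(2L^2)\le1/L.$$

**Counting transcripts.** Fix the sampler's randomness, and assume without loss of generality that it makes exactly $K$ queries. A word is *decoded* at the first accepted query that shows $t\ge r$ of its symbols while its block is active or complete. Its *overshoot* is $t-r$, or $\ell-r$ if it is never decoded. Suppose the total overshoot is at least $E$ in every run.

For each query, record an acceptance bit. For each newly decoded word, also record the $\ell-t$ symbols that complete it within its coset. This transcript determines every answer, hence every query and the output. It contains $K$ bits and at most $R-E$ field symbols.

The entries already recorded determine whether the transcript has ended and, if not, the type of its next entry. Drawing entries uniformly at random therefore produces each possible transcript with probability at least $2^{-K}q^{E-R}$. So there are at most $2^Kq^{R-E}$ transcripts.

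Each output lies in the support of just one $p_c$. For uniform $c$, the output thus lies in $\operatorname{supp}p_c$ with probability at most $2^Kq^{-E}$. Averaging over the sampler's randomness, some $c$ satisfies the same bound. For that $c$,
$$\mathrm{KL}(p_c\|\hat p)\ge-\log\hat p(\operatorname{supp}p_c)\ge E\log q-K\log2.\tag{9}$$

**Overshoot in (i).** For each block, mark $n$ and the block's visible count at each accepted query where it is active. Cut $\{0,\dots,n\}$ into intervals that end at the marks. The word of rank $r$ has overshoot at least the distance from $r$ to the end of its interval. An interval of size $\lambda$ therefore contributes at least $\binom\lambda2$.

Over all blocks, there are at most $K+D$ intervals, of total size $L+D$. By Cauchy–Schwarz, we may take
$$E=\frac{L+D}{2}\cdot\frac{L-K}{K+D}.$$
Since $L\log q=D\log|\mathcal V|$, Equation 9 proves (i).

**Overshoot in (ii).** A word decoded in a complete block, or never decoded, has overshoot at least $g$. Suppose one query decodes two words of the active block, with ranks $r<r'$ and counts $t,t'$. Then $t\ge t'-g/2\ge r+g/2$. Each query thus decodes at most one word with overshoot below $g/2$.

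There are $Dm=2K$ words, so we may take $E=Kg/2$. As $g\ge4$, the right side of Equation 9 is at least $(Kg/4)\log q$. The identity $DL/K=4Kg$ completes the proof. □

## F PROOF OF THEOREM 4

**A parity gadget.** Arithmetic on bits is modulo two. A gadget has $m$ pairs of bits $(x_{j,0},x_{j,1})$. Define
$$f_j=x_{j,0}+x_{j,1},\qquad \sigma=\sum_jf_j,\qquad s_j=f_j+\sigma.$$
Its first layer consists of the positions $(j,s_j)$, and its second layer of the others. Since $m$ is even, $\sum_js_j=\sigma$. The map $x\mapsto(s_j,x_{j,s_j})_{j\le m}$ is therefore a bijection of $\{0,1\}^{2m}$.

Split the $4m+1$ positions into a gadget, one spacer, and a second gadget. For binary $x$, let $G(x)$ be the block chain whose five blocks are the first gadget's two layers, the spacer, and the second gadget's two layers. Take $\mathcal V=\{0,1,\star\}$, and give every sequence containing $\star$ the empty graph. Proposition 1 gives $\tau(x)\le5$.

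Let $p_0$ be uniform on binary sequences. Call a state *regular* if the teacher reaches it with positive probability under $p_0$.

**The gap under $p_0$.** During a first layer, the next pair, its side, and its bit are uniform given the history, by the bijection above. These steps and the spacer contribute nothing to $\Gamma$.

During a second layer, the history determines all bits of the gadget. Suppose $u$ pairs are complete. The state shows $f_j$ for complete pairs and $s_j$ for the others. Let $\chi$ be the sum of these $m$ bits.

A candidate value of $\sigma$ determines every masked bit of the gadget through $f_j=s_j+\sigma$. It is consistent exactly when $\chi+(m-u)\sigma=\sigma$, that is, when
$$\chi=(u+1)\sigma.$$
All consistent completions reach the state with equal probability. For even $u$ there is exactly one, and the step contributes nothing. For odd $u$, a regular state has $\chi=0$ and two completions, which differ at every masked position of the gadget. The next bit is then uniform given the state and the next position, so the step contributes $\log2$. Each gadget has $m/2$ such steps, and hence $\Gamma=m\log2$.

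**A limiting kernel.** Let $T^\circ$ equal the optimal state-only kernel for $p_0$ at regular states. At all other states, let it write $\star$ at a uniform masked position. Run the lagged decoder on $T^\circ$ with $b=2$.

The two second layers begin at steps $m$ and $3m+1$, which have opposite parity. For either offset, one gadget therefore has refreshes at all of $u=1,3,\dots,m-1$. A binary output requires a regular state at each of these refreshes.

Start from such a state with $u\le m-3$. The next refresh state is regular only if both draws write bits in this gadget and the resulting $\chi$ is zero. Flipping the second drawn bit preserves the probability of the batch and flips $\chi$. The next refresh state is thus regular with probability at most $1/2$. Consequently
$$\Pr(\text{binary output})\le2^{-(m/2-1)}.\tag{10}$$

**Full support and uniqueness.** For $0<\zeta<1$, draw tokens independently with probabilities $(\zeta/2,\zeta/2,1-\zeta)$ for $(0,1,\star)$. Let $r_\zeta$ be this law conditioned on at least one $\star$. Set $p_\zeta=(1-\zeta)p_0+\zeta r_\zeta$, which has full support. Every nonterminal state can be completed with stars, so it is reached with positive probability. By Equation 2, the optimal kernel $T_\zeta$ is unique.

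As $\zeta\to0$, we have $T_\zeta\to T^\circ$. Indeed, the component $p_0$ dominates at regular states. At other states only $r_\zeta$ contributes, so the position is uniform and the token is $\star$ with probability at least $1-\zeta$.

The decoder's output law is continuous in the kernel, because Equation 3 keeps all normalizers positive. Its probability $w_\zeta$ of a binary output therefore converges to the probability in Equation 10. The gap is continuous in the data distribution, so $\Gamma\to m\log2$.

Data processing on the event that the sequence is binary gives
$$\mathrm{KL}\big(p_\zeta\|p^{(2)}_{\theta^\star}\big)\ge(1-\zeta)\log(1/w_\zeta)-\log2.$$
As $\zeta\to0$, the right side has limit inferior at least $(m/2)\log2-2\log2$. Since $2\log2<2$, both claims hold for all sufficiently small $\zeta$. □
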